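# Second order data in parametric convex Semi-Infinite Programming: derivatives of solutions and splitting of active indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth one-parameter convex Semi-infinite Programming (SIP) problems under the Slater condition. The unperturbed solution has finitely many active indices, near which the index set is diffeomorphic to a polyhedral cone. We ask what the derivatives of order at most two determine about the perturbed solutions.

The right derivative of the solution is shown to be the minimizer of an explicit convex auxiliary problem, provided that this minimizer is unique and a Slater type condition holds on the null directions of the lower level Hessians. Neither lower level quadratic growth nor uniqueness of multipliers is required. If the condition fails, every feasible point of the auxiliary problem is the derivative for some problem with the same second order data.

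For a unique minimizer, independent active gradients and a directional form of lower level growth, we find exactly the numbers of branches into which the active indices can split. Their suprema are given by a finite recursion over critical cones. In this setting we obtain necessary and sufficient conditions for the prediction scheme of Kostyukova, Tchemisova and Kurdina to be valid for all higher order terms.

**Keywords:** Semi-infinite Programming (SIP); parametric problems; directional derivative; active indices; Quadratic Programming (QP); copositive matrices

**AMS Subject Classification:** 90C34, 90C31, 90C25, 90C20

## 1. Introduction

A SIP problem has finitely many variables and infinitely many constraints. Such problems occur in approximation, design and control (see [8]), and their data often depend on a parameter:

$$SIP(\varepsilon):\qquad \min_{\varkappa\in\mathbb R^n}c(\varkappa,\varepsilon)\quad\text{s.t.}\quad f(\varkappa,\tau,\varepsilon)\le0\ \ \forall\,\tau\in T\subset\mathbb R^p .$$

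Suppose that a solution of $SIP(0)$ and its active indices $\tau_i$ are known. For small $\varepsilon>0$, an index $\tau_i$ may disappear, move, or split into several active indices. Kostyukova, Tchemisova and Kurdina [10] set the goal of predicting, from derivatives at the unperturbed solution,

a) the numbers $p_i$ of active indices generated by $\tau_i$;

b) the initial values of their multipliers;

c) the right derivatives of the solution, the active indices and the multipliers.

They introduced an auxiliary problem $P(p_j,j\in J)$, built from first and second derivatives, and studied its solutions with three special properties (Properties 1–3 in [10]). They announced that a)–c) can be read from such solutions. This paper is devoted to the question of when that is possible, and what can be predicted otherwise.

Under the classical reduction approach [8], no splitting occurs and the problem is locally a finite one. Beyond that approach, the derivative of the solution is given by the theory of Bonnans, Cominetti and Shapiro ([2], [3, Section 5.4]; see also [13]), whose application to SIP assumes quadratic growth in the lower level problem. For general convex constraints the derivative need not exist [11, 14]. Rückmann [12] studied existence and uniqueness of perturbed stationary points without the reduction approach. We do not know of a necessary and sufficient condition for second order data to determine the derivative, or of a description of the possible numbers $p_i$.

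We call two problems *equivalent* if they have the same active indices and the same derivatives up to order two there. For convex problems satisfying Assumptions 1 and 2 below, we prove the following.

- The derivative obeys an alternative (Theorems 3.3 and 3.4). Under condition (S), which is weaker than lower level quadratic growth, it equals the minimizer of an auxiliary problem whenever this minimizer is unique. If (S) fails, every feasible point of that problem is the derivative in some equivalent problem. If there are two such points, the derivative may also fail to exist.
- Under the additional Assumption 3, the vectors $(p_i)$ occurring in equivalent problems are described exactly (Theorem 5.1). The count includes branches with equal velocities, which Property 2 of [10] excludes.
- Under the same assumption, we find what must be added to Properties 1–3 to make the prediction correct in all equivalent problems (Corollary 5.2). These properties alone do not suffice.

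Section 2 states the problem. The derivative of the solution is studied in section 3. In section 4 we introduce the splitting number of a quadratic form on a cone, and in section 5 we use it to determine the numbers $p_i$. Section 6 contains examples and section 7 the conclusions. A technical lemma is proved in the Appendix.

## 2. Problem statement

Let $T$ be compact. Let $c$ and $f$ be infinitely differentiable and convex in $\varkappa$, for $\varepsilon$ in some interval $[0,\varepsilon_1]$. Denote by $B_r$ the closed ball of radius $r$ about the origin, and by $C^*$ the cone of vectors having nonnegative products with all elements of $C$.

**Assumption 1.** *The problem $SIP(0)$ satisfies the Slater condition, and $\varkappa=0$ is an optimal solution of it with a finite active index set $\{\tau_i,\ i\in I\}$, $0\notin I$.*

**Assumption 2.** *For $i\in I$, there are a polyhedral cone $C_i$ and a smooth local diffeomorphism $\Phi_i$ of $\mathbb R^p$, with $\Phi_i(0)=\tau_i$ and $\Phi_i'(0)=\mathrm{id}$, which maps a neighborhood of $0$ in $C_i$ onto a neighborhood of $\tau_i$ in $T$.*

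Assumption 2 holds for polytopes, and for sets defined by smooth inequalities with independent active gradients. Fix a small $r>0$ such that the sets $T_i=\Phi_i(C_i\cap B_r)$ are disjoint. For $(\varkappa,\varepsilon)$ near zero, $f$ is negative on the rest of $T$.

**Definition 1.** A smooth convex problem with data $\tilde c,\tilde f$ and the same set $T$ is *equivalent* to the given one if it satisfies Assumption 1 with the same active indices, and $\tilde c-c$, $\tilde f-f$ vanish together with their first and second derivatives at $(0,0)$ and $(0,\tau_i,0)$, $i\in I$, respectively.

For a convex problem with these derivatives, Assumption 1 holds as soon as $\tilde f(0,\tau,0)<0$ on $T\setminus\{\tau_i,\ i\in I\}$. Indeed, the Slater condition and optimality then depend only on the gradients at the active points.

Put $f_i(\varkappa,t,\varepsilon)=f(\varkappa,\Phi_i(t),\varepsilon)$. With all derivatives taken at the origin, denote

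$$q_0=\nabla_\varkappa c,\quad q_i=\nabla_\varkappa f_i,\quad \omega_i=\partial_\varepsilon f_i,\quad \gamma_i=-\nabla_tf_i,$$

$$H_i=-\nabla^2_{tt}f_i,\quad A_i=\nabla^2_{\varkappa t}f_i,\quad c_i=\nabla^2_{t\varepsilon}f_i,\qquad \ell_i(x)=q_i^Tx+\omega_i,\quad b_i(x)=A_i^Tx+c_i .$$

Let $\kappa_0(x)$ and $\kappa_i(x)$ be the coefficients of $\varepsilon^2$ in the Taylor expansions of $c(\varepsilon x,\varepsilon)$ and $f_i(\varepsilon x,0,\varepsilon)$. They are convex quadratic functions.

Since $t=0$ is a local maximizer of $f_i(0,\cdot,0)$ on $C_i$, we have $\gamma_i\in C_i^*$, and $t^TH_it\ge0$ on the critical cone $K_i=C_i\cap\gamma_i^\perp$. Set

$$Z_i=\{v\in K_i:\ |v|=1,\ v^TH_iv=0\},\qquad \psi_i(b)=\sup_{t\in K_i}\Big(b^Tt-\frac12t^TH_it\Big).$$

By Eaves' theorem [6], a quadratic function $\frac12t^THt-b^Tt$ has a minimizer on a nonempty polyhedron if and only if $v^THv\ge0$ for all recession directions $v$, and $(Ht-b)^Tv\ge0$ for all feasible $t$ and all recession directions with $v^THv=0$. Since $H_iv\in K_i^*$ for $v\in Z_i$, this gives

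$$\psi_i(b)<\infty\iff b^Tv\le0\quad\forall\,v\in Z_i. \tag{1}$$

Consider the linear program

$$\min q_0^Tx\quad\text{s.t.}\quad \ell_i(x)\le0,\ i\in I. \tag{2}$$

By Assumption 1, its primal and dual solution sets $X_1$ and $\Lambda$ are nonempty, and $\Lambda$ is compact. Let $J$ be the union of the supports of the vectors $m\in\Lambda$. Then

$$X_1=\{x:\ \ell_j(x)=0,\ j\in J;\ \ \ell_i(x)\le0,\ i\in I\setminus J\},$$

and $\Lambda$ consists of all $m\ge0$ supported in $J$ with $q_0+\sum_jm_jq_j=0$. By strict complementarity in linear programming [7], some point of $X_1$ satisfies $\ell_i(x)<0$ for all $i\in I\setminus J$.

The *auxiliary problem* is to minimize the convex function

$$Q(x)=\kappa_0(x)+\max_{m\in\Lambda}\sum_{j\in J}m_j\big(\kappa_j(x)+\psi_j(b_j(x))\big) \tag{3}$$

over the set

$$X=\{x\in X_1:\ b_j(x)^Tv\le0\ \ \forall\,v\in Z_j,\ j\in J\}.$$

Equivalent problems have the same auxiliary problem. Its minimizer exists and is unique if, for example, $X\ne\emptyset$ and $\nabla^2_{\varkappa\varkappa}c(0,0)$ is positive definite. The following condition is central.

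**Condition (S).** *There is $\hat x\in X_1$ such that $b_j(\hat x)^Tv<0$ for all $v\in Z_j$, $j\in J$.*

Lower level quadratic growth (Assumption 2 of [10]) means that the sets $Z_j$ are empty, so it implies (S).

We will often use the next lemma. Part a) is the known identification property of polyhedra (cf. [4]).

**Lemma 2.1.** *Let $C$ be a polyhedral cone, $\gamma\in C^*$ and $K=C\cap\gamma^\perp$.*

*a) If $t\in C$, $\gamma'\in C^*$, $\gamma'^Tt=0$ and $\gamma'$ is close enough to $\gamma$, then $t\in K$. In particular, a local minimizer on $C$ of a differentiable function belongs to $K$ if the gradient there is close enough to $\gamma$.*

*b) Let $t^THt\ge0$ on $K$ and $\psi:=\sup_K(b^Tt-\frac12t^THt)<\infty$. Then*

$$-\gamma^Tt+\varepsilon b^Tt-\tfrac12t^THt\le\varepsilon^2\psi$$

*for all $t\in C$ and $\varepsilon\ge0$ with $|t|+\varepsilon$ small enough.*

## 3. The derivative of the optimal solution

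In the next two lemmas, $\varepsilon$ tends to zero along an arbitrary positive sequence.

**Lemma 3.1.** *Let $x_\varepsilon\to x$ and $i\in I$.*

*a) If $\ell_i(x)<0$, then $f(\varepsilon x_\varepsilon,\cdot,\varepsilon)<0$ on $T_i$ for small $\varepsilon$.*

*b) Let $b_i(x)^Tv<0$ for all $v\in Z_i$. Then, for small $\varepsilon$, the maximizers of $f_i(\varepsilon x_\varepsilon,\cdot,\varepsilon)$ on $C_i\cap B_r$ belong to $K_i$ and are $O(\varepsilon)$. The maximum equals*

$$\varepsilon\ell_i(x_\varepsilon)+\varepsilon^2\big(\kappa_i(x)+\psi_i(b_i(x))\big)+o(\varepsilon^2).$$

*Proof.* a) For $\tau\in T$ near $\tau_i$, the mean value theorem gives $f(\varepsilon x_\varepsilon,\tau,\varepsilon)\le f(0,\tau,0)+\varepsilon\ell_i(x)/2<0$. On the rest of $T_i$, the function $f(0,\cdot,0)$ is bounded above by a negative constant.

b) Let $t_\varepsilon$ be a maximizer. Then $t_\varepsilon\to0$, and $t_\varepsilon\in K_i$ for small $\varepsilon$ by Lemma 2.1 a). Expanding the mixed second difference of $f_i$, we get

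$$0\le f_i(\varepsilon x_\varepsilon,t_\varepsilon,\varepsilon)-f_i(\varepsilon x_\varepsilon,0,\varepsilon)=f_i(0,t_\varepsilon,0)+\varepsilon b_i(x)^Tt_\varepsilon+o(\varepsilon|t_\varepsilon|).$$

Suppose that $|t_\varepsilon|/\varepsilon\to\infty$ and $t_\varepsilon/|t_\varepsilon|\to v$ along a subsequence. Division by $|t_\varepsilon|^2$ gives $v^TH_iv\le0$, so $v\in Z_i$. Omitting the nonpositive term $f_i(0,t_\varepsilon,0)$ and dividing by $\varepsilon|t_\varepsilon|$ gives $b_i(x)^Tv\ge0$, a contradiction. Hence $t_\varepsilon=O(\varepsilon)$.

On bounded subsets of $\operatorname{span}K_i$ we have, with convergence in $C^2$,

$$\frac{f_i(\varepsilon x_\varepsilon,0,\varepsilon)-f_i(\varepsilon x_\varepsilon,\varepsilon s,\varepsilon)}{\varepsilon^2}\ \longrightarrow\ \frac12s^TH_is-b_i(x)^Ts. \tag{4}$$

The formula for the maximum follows. ∎

Let $v_1$ be the sum of $\partial_\varepsilon c(0,0)$ and the optimal value of (2). Denote

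$$X_\varepsilon=\{x:\ \varepsilon x\text{ is feasible in }SIP(\varepsilon)\},\qquad V_\varepsilon(x)=\frac{c(\varepsilon x,\varepsilon)-c(0,0)-\varepsilon v_1}{\varepsilon^2}.$$

We use the method of lower and upper estimates from [2, 3]. The point here is that the upper estimate is needed only on a dense subset of $X$, where Lemma 3.1 replaces lower level growth.

**Lemma 3.2.** *a) If $x_\varepsilon\in X_\varepsilon$, $x_\varepsilon\to x$ and $V_\varepsilon(x_\varepsilon)$ is bounded above, then $x\in X$ and $\liminf V_\varepsilon(x_\varepsilon)\ge Q(x)$.*

*b) Let (S) hold, $x\in X$ and $\theta>0$. Then, for small $\varepsilon$, there is $x_\varepsilon\in X_\varepsilon$ with $|x_\varepsilon-x|<\theta$ and $V_\varepsilon(x_\varepsilon)<Q(x)+\theta$.*

*Proof.* For $m\in\Lambda$, uniformly on bounded sets,

$$V_\varepsilon(x)=-\varepsilon^{-1}\sum_{j\in J}m_j\ell_j(x)+\kappa_0(x)+o(1). \tag{5}$$

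a) Feasibility gives $\ell_i(x)\le0$, $i\in I$. Choose $m\in\Lambda$ positive on $J$. Then (5) gives $\ell_j(x)=0$, $j\in J$. For any $t_j\in K_j$, the constraint at $\Phi_j(\varepsilon t_j)$ reads

$$-\varepsilon^{-1}\ell_j(x_\varepsilon)\ge\kappa_j(x)+b_j(x)^Tt_j-\tfrac12t_j^TH_jt_j+o(1).$$

Insert this in (5), pass to the limit and take the suprema over $t_j$. For the chosen $m$ we get $\psi_j(b_j(x))<\infty$, $j\in J$, so $x\in X$ by (1). The same calculation for all $m\in\Lambda$ gives the estimate.

b) By (S) and strict complementarity, some point of $X_1$ satisfies strictly all the inequalities $\ell_i\le0$, $i\notin J$, and $b_j^Tv\le0$, $v\in Z_j$, $j\in J$. Move $x$ slightly towards this point. Since $Q$ is finite and convex on $X$, it suffices to treat the case in which $x$ itself satisfies them strictly.

Put $a_j=\kappa_j(x)+\psi_j(b_j(x))$. By duality,

$$\min\{q_0^Ty:\ q_j^Ty+a_j\le0,\ j\in J\}=Q(x)-\kappa_0(x).$$

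By the Slater condition, there is $y$ with $q_j^Ty+a_j<0$, $j\in J$, and $q_0^Ty+\kappa_0(x)<Q(x)+\theta$. Lemma 3.1 shows that $x_\varepsilon=x+\varepsilon y\in X_\varepsilon$ for small $\varepsilon$. By (5), $V_\varepsilon(x_\varepsilon)\to q_0^Ty+\kappa_0(x)$. ∎

**Theorem 3.3.** *Let Assumptions 1, 2 and condition (S) hold, and let $Q$ have a unique minimizer $x^0$ on $X$. Then $SIP(\varepsilon)$ is solvable for small $\varepsilon>0$, and any choice of its optimal solutions satisfies*

$$\varkappa(\varepsilon)=\varepsilon x^0+o(\varepsilon),\qquad c(\varkappa(\varepsilon),\varepsilon)=c(0,0)+\varepsilon v_1+\varepsilon^2Q(x^0)+o(\varepsilon^2).$$

*The same holds for every equivalent problem.*

*Proof.* Fix $\rho>0$. By Lemma 3.2 a), compactness and the uniqueness of $x^0$, there is $\theta\in(0,\rho)$ such that, for small $\varepsilon$,

$$V_\varepsilon(x)\ge Q(x^0)+\theta\quad\text{whenever } x\in X_\varepsilon,\ |x-x^0|=\rho.$$

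By Lemma 3.2 b), some point of $X_\varepsilon$ inside this sphere has a smaller value. Since $X_\varepsilon$ is closed and convex and $V_\varepsilon$ is convex, minimizers exist and all lie inside the sphere. This proves the first expansion. The second follows from the two parts of Lemma 3.2. ∎

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, let (S) fail, and let $x',x''\in X$. Then there is an equivalent problem with a unique solution $\varkappa(\varepsilon)$ for all small $\varepsilon\ge0$, such that both $x'$ and $x''$ are cluster points of $\varkappa(\varepsilon)/\varepsilon$ as $\varepsilon\downarrow0$. If $x'=x''$, the problem can be chosen so that $\dot\varkappa(+0)=x'$.*

*Proof.* The convex function $\max\{b_j(x)^Tv:\ v\in Z_j,\ j\in J\}$ is nonnegative on $X_1$ and vanishes at $x'$. The optimality condition at $x'$ gives finitely many $j_k\in J$, $v_k\in Z_{j_k}$ and $\beta_k>0$ with $\sum\beta_k=1$ such that

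$$\sum_k\beta_k\,b_{j_k}(x)^Tv_k\ge0\quad\forall\,x\in X_1. \tag{6}$$

*Construction.* Choose a smooth 1-periodic curve $u$ in $\mathbb R^n$ passing through all coordinate unit vectors and their negatives. Choose a smooth 4-periodic curve $\xi$ equal to $x'$ on $[0,1]$ and to $x''$ on $[2,3]$, and constant if $x'=x''$. Let $P_i$ be the second order Taylor polynomial of $f_i$ at the origin. With $\sigma=|t|^{-2}$, put

$$\hat f_j=P_j-e^{-8\sigma}+e^{-\sigma}u(\sigma)^T\big(\varkappa-\varepsilon\xi(\log\sigma)\big),\ \ j\in J;\qquad \hat f_i=P_i-|t|^4,\ \ i\notin J .$$

The exponential terms extend smoothly by zero to $t=0$, where all their derivatives vanish. Each $\hat f_i$ is convex in $\varkappa$. By Lemma 2.1 b) with $b=0$, we have $\hat f_i(0,t,0)<0$ for small $t\in C_i\setminus\{0\}$.

Take smooth functions $0\le\chi_i(\tau)\le1$ with small supports and equal to one near $\tau_i$. Set

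$$\tilde f=\Big(1-\sum_i\chi_i\Big)f+\sum_i\chi_i\,\hat f_i(\varkappa,\Phi_i^{-1}(\tau),\varepsilon),\qquad \tilde c=c+|\varkappa|^4 .$$

This problem is equivalent to the given one and has a unique solution for small $\varepsilon$. Below, $X_\varepsilon$ refers to it.

Put $\lambda=\log(1/\varepsilon)$. Consider only those $\varepsilon$ for which

$$\xi(\log\sigma)=x'\quad\forall\,\sigma\in[\lambda/8,\lambda/3]. \tag{7}$$

Since $\log(8/3)<1$, there are arbitrarily small such $\varepsilon$. If $x'=x''$, all small $\varepsilon$ qualify.

*A feasible point near $x'$.* We claim that $\max_T\tilde f(\varepsilon x',\cdot,\varepsilon)\le O(\varepsilon^{4/3})$. It suffices to consider small $t\in C_i$.

For $i\notin J$,

$$\hat f_i(\varepsilon x',t,\varepsilon)\le O(\varepsilon^2)+O(\varepsilon)|t|-|t|^4\le O(\varepsilon^{4/3}).$$

For $j\in J$, Lemma 2.1 b) gives $P_j(\varepsilon x',t,\varepsilon)\le O(\varepsilon^2)$. The sum of the other two terms is at most $L\varepsilon e^{-\sigma}-e^{-8\sigma}$ with a constant $L$. This bound is negative for $\sigma\le\lambda/8$ and at most $L\varepsilon^{4/3}$ for $\sigma\ge\lambda/3$. In the intermediate range the sum is negative by (7). The claim follows.

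A convex combination of $\varepsilon x'$ with a Slater point now gives $\bar x\in X_\varepsilon$ with $|\bar x-x'|=O(\varepsilon^{1/3})$.

*Location of the solution.* Let $W$ be the convex set of $x\in X_\varepsilon$ with $\tilde c(\varepsilon x,\varepsilon)\le\tilde c(\varepsilon\bar x,\varepsilon)$. Take $x\in W$ with $|x-x'|\le1$. Then $\ell_i(x)\le O(\varepsilon)$, $i\in I$, and $q_0^T(x-x')\le O(\varepsilon^{1/3})$. The distance to a nonempty polyhedron is bounded by a constant times the violation of its inequalities [9]. Hence

$$\operatorname{dist}(x,X_1)=O(\varepsilon^{1/3}), \tag{8}$$

and in particular $\ell_j(x)=O(\varepsilon^{1/3})$, $j\in J$.

Choose $\sigma\in[\lambda/6,\lambda/6+1]$ with $u(\sigma)^T(x-x')=\|x-x'\|_\infty$. Write the constraint $\hat f_{j_k}\le0$ at $t=\sigma^{-1/2}v_k$ and divide it by $\varepsilon$. Since $\gamma_{j_k}^Tv_k=v_k^TH_{j_k}v_k=0$ and $e^{-8\sigma}\le\varepsilon^{4/3}$, we obtain

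$$\sigma^{-1/2}b_{j_k}(x)^Tv_k+e^{-\sigma}\|x-x'\|_\infty\le O(\varepsilon^{1/3}).$$

Multiply by $\beta_k$, add, and use (6) and (8). As $e^{-\sigma}\ge\varepsilon^{1/6}/e$, this gives $|x-x'|=O(\varepsilon^{1/6})$.

Since $W$ is convex and contains $\bar x$, the last estimate holds on all of $W$, and so at $\varkappa(\varepsilon)/\varepsilon$. The same argument applies to $x''$. ∎

**Corollary 3.5.** *Let Assumptions 1 and 2 hold, let $Q$ have a unique minimizer on $X$, and let $X$ contain more than one point. Then (S) is necessary and sufficient for the solutions of all equivalent problems to have a right derivative at $\varepsilon=0$.*

*Remark 1.* The problems constructed in Theorem 3.4 for different $x',x''$ have the same complete Taylor series at the active points.

## 4. Properties of the lower level quadratic problem

Fix a symmetric matrix $H$ and put $\Psi_b(t)=\frac12t^THt-b^Tt$. Call a polyhedral cone $K$ *definite* if $t^THt>0$ on $K\setminus\{0\}$. Call a pair $(K,b)$ *coercive* if $\Psi_b(t)\to\infty$ as $|t|\to\infty$ in $K$. For a definite cone, all pairs are coercive.

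For a coercive pair, let $M(K,b)$ be the set of global minimizers of $\Psi_b$ on $K$. Each $t\in M(K,b)$ satisfies $Ht-b\in K^*$ and $(Ht-b)^Tt=0$. Its critical cone is

$$K_t=(K+\mathbb Rt)\cap(Ht-b)^\perp .$$

Denote $L(K)=K\cap(-K)$ and $e(K)=\dim K-\dim L(K)$.

**Lemma 4.1.** *a) If $(K,b)$ is coercive and $M(K,b)$ is finite, then each $K_t$ is definite, and $(Ht-b)^Tt'>0$ for distinct $t,t'\in M(K,b)$.*

*b) Let $K$ be definite. Then either $M(K,b)=\{t\}$ with $t\in L(K)$ and $K_t=K$, or $e(K_t)<e(K)$ for all $t\in M(K,b)$.*

*Proof.* For $u\in K_t$ we have

$$\Psi_b(t+u)=\Psi_b(t)+\tfrac12u^THu, \tag{9}$$

and $t+u\in K$ if $u$ is small. So $K_t$ is definite when $t$ is an isolated minimizer. If $(Ht-b)^Tt'=0$, then $t'-t\in K_t$, and (9) forces $t'=t$. This proves a).

We always have $K_t\subset\operatorname{span}K$ and $L(K_t)\supset L(K)+\mathbb Rt$. Hence $e$ decreases if $t\notin L(K)$. If $t\in L(K)$, then $K_t$ is a face of $K$, so $e$ decreases unless $K_t=K$. In that case (9) shows that $t$ is the only minimizer. ∎

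In the second case of b), call $b$ *proper*. If $K$ is not a subspace, every $b$ with $-b\in K^*\setminus K^\perp$ is proper.

**Definition 2.** The *splitting number* of a definite cone $K$ is

$$\mu(K)=1\ \text{ if } K \text{ is a subspace},\qquad \mu(K)=\sup_{b\text{ proper}}\nu(K,b)\ \text{ otherwise},$$

where, for any coercive pair,

$$\nu(K,b)=\sum_{t\in M(K,b)}\mu(K_t)\ \text{ if } M(K,b) \text{ is finite},\qquad \nu(K,b)=\infty\ \text{ otherwise}.$$

By Lemma 4.1, the recursion for $\mu(K)$ has depth at most $e(K)$. It involves only quadratic problems, but the next two lemmas show that it counts the minimizers of arbitrary small smooth perturbations. In the first lemma, functions and gradients are considered on the linear span of the cone.

**Lemma 4.2.** *a) Let $(K,b)$ be coercive, $R_k\to\infty$, and $G_k\to\Psi_b$ in $C^2$ on bounded sets. Suppose that each $G_k$ has $P$ distinct global minimizers on $K\cap B_{R_k}$ lying in a fixed bounded set. Then their cluster points belong to $M(K,b)$, and $P\le\nu(K,b)$.*

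*b) Let $K$ be definite and $g_k\to\Psi_0$ in $C^2(B_\rho)$. If each $g_k$ has $P$ distinct global minimizers on $K\cap B_\rho$, then $P\le\mu(K)$.*

*Proof.* First we show that a) holds for $(K,b)$ if b) holds for its definite critical cones. Pass to a subsequence along which the $P$ minimizers converge. Their limits minimize $\Psi_b$, and we may suppose that $M(K,b)$ is finite.

Near $t\in M(K,b)$, the set $K$ coincides with $t+(K+\mathbb Rt)$. By Lemma 2.1 a), the minimizers tending to $t$ eventually lie in $t+K_t$. By (9), $G_k(t+\cdot)-\Psi_b(t)\to\Psi_0$ on $\operatorname{span}K_t$. So there are at most $\mu(K_t)$ of them, and summation gives a).

Now we prove b) by induction on $e(K)$. If $K$ is a subspace, $g_k$ is eventually strictly convex. Otherwise let $P\ge2$, and denote the minimizers by $t_k^1,\dots,t_k^P$. They tend to zero. After translations by vectors of $L(K)$ tending to zero, and a decrease of $\rho$, we may suppose that $t_k^1\perp L(K)$. Put

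$$\rho_k=\max_l|t_k^l|>0,\qquad b_k=-\nabla g_k(0).$$

Along a subsequence, one of two cases occurs.

*Case 1: $|b_k|/\rho_k\to\infty$ and $b_k/|b_k|\to b$.* Then $\nabla g_k(t_k^l)/|b_k|\to-b$, so $-b\in K^*\setminus K^\perp$. Thus $b$ is proper and $M(K,b)=\{0\}$. By Lemma 2.1 a), all $t_k^l$ eventually lie in $K\cap b^\perp$. The induction hypothesis gives $P\le\mu(K\cap b^\perp)=\nu(K,b)\le\mu(K)$.

*Case 2: $b_k/\rho_k\to b$ and $t_k^l/\rho_k\to s^l$.* The functions $G_k(s)=\rho_k^{-2}(g_k(\rho_ks)-g_k(0))$ tend to $\Psi_b$ in $C^2$ on bounded sets, so $s^l\in M(K,b)$. Since $s^1\perp L(K)$ and $\max_l|s^l|=1$, the set $M(K,b)$ is not a single point of $L(K)$. Hence $b$ is proper. By the induction hypothesis and the first part of the proof, $P\le\nu(K,b)\le\mu(K)$. ∎

Say that a smooth function $g(t,\delta)$ on $\mathbb R^p\times[0,\delta_0]$ *has $P$ branches on $K$* if $g(\cdot,0)=\Psi_0$ and, for small $\delta>0$, the function $g(\cdot,\delta)$ is nonnegative on $K$ and has exactly $P$ zeros there, given by curves $t^l(\delta)$ that are smooth up to $\delta=0$ and satisfy $t^l(0)=0$.

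**Lemma 4.3.** *a) Let $(K,b)$ be coercive, $\psi=-\min_K\Psi_b$, and $N\subset M(K,b)$. Let $P$ be an integer with $|N|\le P\le\nu(K,b)$. Then there is a function $g$ with $P$ branches on $K$ such that $N\subset\{\dot t^l(0)\}$ and*

$$g(t,\delta)-\Big(\tfrac12t^THt-\delta b^Tt+\delta^2\psi\Big) \tag{10}$$

*vanishes with all its derivatives at $\delta=0$.*

*b) If $K$ is definite and $P$ is an integer with $0\le P\le\mu(K)$, then there is a function with $P$ branches on $K$.*

*Proof.* Again we first derive a) from b) for the critical cones. We construct

$$G(s,\theta)=\Psi_b(s)+\psi+E(s,\theta),$$

where $E$ is smooth, compactly supported in $s$, and $E(\cdot,0)=0$. For small $\theta>0$, the function $G(\cdot,\theta)$ will be nonnegative on $K$ with exactly $P$ zeros $s^l(\theta)$, smooth up to $\theta=0$ and satisfying $N\subset\{s^l(0)\}$.

If $M(K,b)$ is infinite, choose $P$ of its points, including $N$. Put $E=\theta\varphi(s)$, where $\varphi\ge0$ is smooth and compactly supported, and its zeros in the compact set $M(K,b)$ are exactly the chosen points.

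If $M(K,b)$ is finite, write $P=\sum_tP_t$ with $0\le P_t\le\mu(K_t)$ and $P_t\ge1$ for $t\in N$. Let $g_t$ have $P_t$ branches on $K_t$. With a cutoff function $\chi$ of small support, equal to one on a ball $B_\rho$, put

$$E(s,\theta)=\sum_{t\in M(K,b)}\chi(s-t)\big(g_t(s-t,\theta)-\Psi_0(s-t)\big).$$

For small $\theta$, $G$ is positive on $K$ outside the balls $t+B_\rho$. On such a ball,

$$G(t+u,\theta)=(Ht-b)^Tu+g_t(u,\theta).$$

Its minimizers on $K\cap(t+B_\rho)$ tend to $t$ as $\theta\to0$. By Lemma 2.1 a), they eventually lie in $t+K_t$, where $G(t+u,\theta)=g_t(u,\theta)$. So $G$ has the required sign and zeros.

In both cases, put $g(t,\delta)=\delta^2G(t/\delta,e^{-1/\delta})$. The difference (10) equals $\delta^2E(t/\delta,e^{-1/\delta})$. Each of its derivatives is bounded by $e^{-1/\delta}$ times a power of $1/\delta$, so it extends smoothly by zero to $\delta=0$. The zeros of $g$ are $\delta s^l(e^{-1/\delta})$. This proves a).

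Statement b) follows by induction on $e(K)$. For $P=0$ and $P=1$, take $\Psi_0+\delta$ and $\Psi_0$. For $P\ge2$, choose a proper $b$ with $\nu(K,b)\ge P$ and apply a) with $N=\emptyset$. ∎

**Proposition 4.4.** *Let $K=\{t:\ a_r^Tt\le0,\ r=1,\dots,s\}$ be definite.*

*a) $\mu(K)=1$ if and only if $H$ is positive definite on $\operatorname{span}K$.*

*b) If $M(K,b)$ is infinite for some $b$, then $\mu(K)=\infty$. Otherwise $\mu(K)\le\binom{s}{\lfloor s/2\rfloor}$.*

*Proof.* a) If $H$ is positive definite on $\operatorname{span}K$, all sets of minimizers in the recursion are singletons.

Conversely, let $\mu(K)=1$, so that every $M(K,b)$ is a singleton. The convex function $\psi(b)=-\min_K\Psi_b$ satisfies $\partial\psi(b)=\operatorname{conv}M(K,b)$, and its conjugate has domain $K$. Hence any $t$ in the relative interior of $K$ belongs to some $\partial\psi(b)$, and is then the unique minimizer of $\Psi_b$ on $K$. This forces positive definiteness on $\operatorname{span}K$.

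b) A vector $b$ with infinite $M(K,b)$ is proper, which gives the first assertion. Suppose that all $M(K,b)$ are finite. We show that each critical cone $K_t$ inherits this property.

Given $\beta$, put $\beta'=\beta-\lambda Ht$. The number $b^Tt'=-2\min_K\Psi_b$ is the same for all $t'\in M(K,b)$. So Lemma 4.1 a) gives $(Ht)^T(t'-t)>0$ for $t'\ne t$. For large $\lambda$, therefore, $t$ is the only maximizer of the linear function defined by $\beta'$ on $M(K,b)$.

It follows that $M(K,b+\theta\beta')$ shrinks to $t$ as $\theta\downarrow0$. By Lemma 2.1 a) and (9), for small $\theta>0$,

$$M(K,b+\theta\beta')=t+\theta M(K_t,\beta')=t+\theta\big(M(K_t,\beta)-\lambda t\big).$$

Thus $M(K_t,\beta)$ is finite.

Consequently, every choice of proper vectors in the recursion produces a finite tree, and $\mu(K)$ is the supremum of the numbers of leaves. A step from a cone $K'$ to $K'_t$ turns into equalities the inequalities that vanish on the face $K'\cap(Ht-b)^\perp$, and deletes those inactive at $t$. Label each leaf by the set of indices $r$ turned into equalities on the way to it.

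Let two leaves separate at minimizers $t\ne t'$. By Lemma 4.1 a), $t'$ is outside the face associated with $t$. So some inequality becomes an equality at $t$ and is deleted at $t'$, and symmetrically with $t$ and $t'$ exchanged. Neither label contains the other. By Sperner's theorem, an antichain of subsets of an $s$-element set has at most $\binom{s}{\lfloor s/2\rfloor}$ members. ∎

The antichain argument is classical for a single quadratic problem (see [1, 15]).

## 5. Determination of the numbers of active indices

**Assumption 3.** *The vectors $q_i$, $i\in I$, are linearly independent, $Q$ has a unique minimizer $x^0$ on $X$, and*

$$b_i(x^0)^Tv<0\quad\forall\,v\in Z_i,\ \ i\in I^0:=\{i\in I:\ \ell_i(x^0)=0\}. \tag{11}$$

Condition (11) is automatic under lower level quadratic growth at all active indices. It implies (S). It also makes the pairs $(K_i,b_i(x^0))$, $i\in I^0$, coercive, because an unbounded level set would give $v\in Z_i$ with $b_i(x^0)^Tv\ge0$. Using $H=H_i$, denote

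$$M_i=M(K_i,b_i(x^0)),\qquad \bar p_i=\nu(K_i,b_i(x^0)),\qquad i\in I^0 .$$

By Theorem 3.3 and Lemma 3.1 a), the indices $i\notin I^0$ generate no active indices.

The multiplier vector $m$ is now unique. Let $D$ and $d$ be the derivatives $\nabla^2_{\varkappa\varkappa}$ and $\nabla^2_{\varkappa\varepsilon}$ of $c(\varkappa,\varepsilon)+\sum_{j\in J}m_jf(\varkappa,\tau_j,\varepsilon)$ at the origin.

**Definition 3.** A family of finite sets $N_i\subset M_i$, $i\in I^0$, is *admissible* if there are numbers $y_{tj}$ and $y_i$ such that

$$Dx^0+d+\sum_{j\in J}A_j\sum_{t\in N_j}y_{tj}\,t+\sum_{i\in I^0}y_iq_i=0,\qquad \sum_{t\in N_j}y_{tj}=m_j,\ \ j\in J, \tag{12}$$

where all $y_{tj}\ge0$, $y_i\ge0$ for $i\in I^0\setminus J$, and $y_i=0$ if $N_i=\emptyset$.

These are the optimality conditions for $x^0$, since $\partial\psi_j(b_j(x^0))=\operatorname{conv}M_j$. Hence admissible families exist. With $D_j=-H_j$, $I_1=J$ and $I_2=I\setminus J$, they are also the sufficient optimality conditions of [10, Theorem 3.6] for $P(|N_j|,j\in J)$. Properties 1, 2 and 3 of [10] say, respectively, that the weights $y_{tj}$ are positive, that the columns of (12) used by the solution are independent, and that $N_j\subset M_j$.

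**Theorem 5.1.** *Let Assumptions 1–3 hold. In every equivalent problem, for small $\varepsilon>0$, an optimal solution has at most $\bar p_i$ active indices in $T_i$, $i\in I^0$. For nonnegative integers $p_i$, $i\in I^0$, the following statements are equivalent.*

*(i) Some equivalent problem has, along a sequence $\varepsilon\downarrow0$, optimal solutions with exactly $p_i$ active indices in $T_i$ for each $i\in I^0$.*

*(ii) There is an admissible family with $|N_i|\le p_i\le\bar p_i$ for all $i\in I^0$.*

*(iii) Some equivalent problem has, for all small $\varepsilon>0$, a unique optimal solution whose active indices in $T_i$ are given by exactly $p_i$ smooth curves starting at $\tau_i$, for each $i\in I^0$.*

*Moreover, in (iii) the elements of any family as in (ii) can be made initial velocities, with any weights $y_{tj}$ from Definition 3 as the initial values of the corresponding multipliers.*

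*Proof.* Take optimal solutions $\varepsilon x_\varepsilon$ along a sequence $\varepsilon\downarrow0$. By Theorem 3.3, $x_\varepsilon\to x^0$. Active indices in $T_i$ maximize $f(\varepsilon x_\varepsilon,\cdot,\varepsilon)$ there. By Lemma 3.1 b), they have the form $\Phi_i(\varepsilon s)$ with bounded $s\in K_i$. Lemma 4.2 a), applied to (4), shows that their number is eventually at most $\bar p_i$, and that the cluster points of the vectors $s$ lie in $M_i$.

(i) ⇒ (ii). Pass to a subsequence along which these vectors converge, and let $N_i$ be the set of their limits. Then $|N_i|\le p_i\le\bar p_i$.

By the Slater condition, multipliers exist. Let $\eta_i$ be their sum over $T_i$. Stationarity gives

$$\sum_{i\in I^0}\eta_i\big(q_i+O(\varepsilon)\big)=\sum_{j\in J}m_jq_j+O(\varepsilon).$$

By independence of the $q_i$, we get $\eta_i=m_i+O(\varepsilon)$. Along a further subsequence, $(\eta_i-m_i)/\varepsilon\to y_i$, and the total multiplier of the vectors tending to $t\in N_j$ converges to some $y_{tj}$. Dividing the stationarity condition by $\varepsilon$ and passing to the limit gives (12), with the required signs. So the family is admissible.

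(ii) ⇒ (iii). By independence, choose $w$ such that

$$q_i^Tw+\kappa_i(x^0)+\psi_i(b_i(x^0))=0,\quad i\in I^0, \tag{13}$$

and put $\varkappa^*(\varepsilon)=\varepsilon x^0+\varepsilon^2w$. Apply Lemma 4.3 a) to $(K_i,b_i(x^0))$, $N_i$ and $p_i$, obtaining functions $g_i$ with branches $t^{li}(\varepsilon)$.

Let $\phi(z)=e^{-1/z}$ for $z>0$ and $\phi(z)=0$ otherwise. Choose $R>0$ larger than all $|\dot t^{li}(0)|$, and set

$$\hat g_i(t,\varepsilon)=\gamma_i^Tt+g_i(t,\varepsilon)+\phi(|t|^2-R^2\varepsilon^2).$$

By Lemma 2.1 b), there is $r'\le r$ such that $\hat g_i(\cdot,0)>0$ on $(C_i\cap B_{r'})\setminus\{0\}$. So the minimizers of $\hat g_i(\cdot,\varepsilon)$ on $C_i\cap B_{r'}$ tend to zero, and eventually lie in $K_i$ by Lemma 2.1 a). Therefore, for small $\varepsilon>0$, this function is nonnegative on $C_i\cap B_{r'}$, and its zeros there are exactly the points $t^{li}(\varepsilon)$.

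Take cutoff functions $\chi_i$ with small supports in $\Phi_i(B_{r'})$, equal to one near $\tau_i$, and put

$$\tilde f(\varkappa,\tau,\varepsilon)=f(\varkappa,\tau,\varepsilon)-\sum_{i\in I^0}\chi_i(\tau)\Big[f(\varkappa^*(\varepsilon),\tau,\varepsilon)+\hat g_i(\Phi_i^{-1}(\tau),\varepsilon)\Big].$$

By (10) and (13), each bracket vanishes with its first and second derivatives at $(\tau_i,0)$. The brackets do not depend on $\varkappa$, and $\tilde f(0,\tau,0)<0$ for $\tau\in T$ other than the $\tau_i$. Using Lemma 3.1 a) for $i\notin I^0$, we see that $\varkappa^*(\varepsilon)$ is feasible for small $\varepsilon>0$. Its active indices are exactly $\tau^{li}(\varepsilon)=\Phi_i(t^{li}(\varepsilon))$.

Assign multipliers $\eta_{li}(\varepsilon)$ to these curves as follows.

- For $j\in J$ and $t\in N_j$, one curve with velocity $t$ receives $y_{tj}(1+\varepsilon y_j/m_j)$.
- For $i\in I^0\setminus J$ with $N_i\ne\emptyset$, one curve receives $\varepsilon y_i$.
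- All other curves receive zero.

The smooth function

$$h(\varepsilon)=\nabla_\varkappa c(\varkappa^*(\varepsilon),\varepsilon)+\sum_{l,i}\eta_{li}(\varepsilon)\nabla_\varkappa f(\varkappa^*(\varepsilon),\tau^{li}(\varepsilon),\varepsilon)$$

satisfies $h(0)=0$, and $\dot h(0)=0$ by (12). Hence

$$\tilde c=c-h(\varepsilon)^T\varkappa+|\varkappa-\varkappa^*(\varepsilon)|^4$$

and $\tilde f$ define an equivalent problem. The point $\varkappa^*(\varepsilon)$ satisfies its first order optimality conditions, and is its unique solution because $\tilde c$ is strictly convex. This proves (iii) and the last assertion.

The implication (iii) ⇒ (i) is evident. ∎

**Corollary 5.2.** *Let Assumptions 1–3 hold. The numbers of active indices in the sets $T_i$ have the same finite values for all equivalent problems, all small $\varepsilon>0$ and all optimal solutions, if and only if*

1. *each $M_i$, $i\in I^0$, is finite;*
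2. *$H_i$ is positive definite on the span of the critical cone of each $t\in M_i$;*
3. *$(M_i,\ i\in I^0)$ is the only admissible family.*

*In this case, each $t\in M_i$ generates exactly one active index $\tau_i+\varepsilon t+o(\varepsilon)$. System (12) with $N_i=M_i$ has a unique solution. For $j\in J$, the multiplier of the index generated by $t$ tends to $y_{tj}$, and for $i\in I^0$ the sum of the multipliers over $T_i$ is $m_i+\varepsilon y_i+o(\varepsilon)$.*

*Proof.* Every admissible family satisfies $|N_i|\le|M_i|\le\bar p_i$. So statement (ii) of Theorem 5.1 describes a single vector if and only if these are equalities for every admissible family. By Proposition 4.4 a), this is equivalent to conditions 1–3.

Under condition 3, no sign constraint of Definition 3 is active at any solution, since otherwise a smaller family would be admissible. Hence the polyhedron of solutions is the whole affine space defined by (12). The weights $y_{tj}$ are bounded on it, so they are constant. The $y_i$ are then determined by independence of the $q_i$.

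Along any sequence $\varepsilon\downarrow0$, the proof of (i) ⇒ (ii) gives a subsequence producing an admissible family and a solution of (12). Both are unique, and the expansions follow. ∎

Thus Properties 1–3 of [10] need three additions. The solution must use *all* global minimizers of the lower level quadratic problems. Each of these must satisfy the strong second order condition 2. Finally, each $i\in I^0\setminus J$ must have $y_i>0$ and a single lower level minimizer.

*Remark 2.* Even then, the derivatives of the individual multipliers are not determined if $|M_j|\ge2$. In the proof of Theorem 5.1 one may add $\varepsilon\delta_t$ to the multipliers in $T_j$, for any numbers with $\sum_t\delta_t=0$, without changing $\dot h(0)$. The multipliers of the resulting problem are unique for small $\varepsilon>0$, because the columns of (12) are independent.

## 6. Examples

**Example 1.** Consider the problem

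$$\min\ \varkappa_1+\tfrac12(\varkappa_2^2+\varkappa_3^2)-\varepsilon\varkappa_2\quad\text{s.t.}\quad-\varkappa_1+\varkappa_2\tau-\tau^4\le0,\ \ \tau\in T.$$

The only unperturbed active index is $0$, and $H_1=0$, so lower level quadratic growth fails.

For $T=[0,1]$, we have $X=\{x:\ x_1=0,\ x_2\le0\}$, condition (S) holds, and $x^0=0$. By Theorem 3.3, $\dot\varkappa(+0)=0$ in every equivalent problem.

For $T=[-1,1]$, we have $X=\{x:\ x_1=x_2=0\}$ and (S) fails. By Theorem 3.4, higher order terms can give $\dot\varkappa_3(+0)$ any value, or destroy its existence.

**Example 2.** Let $\varkappa=(\varkappa_0,z)\in\mathbb R\times\mathbb R^p$, and consider

$$\min\ \varkappa_0+\tfrac12|z|^2-\varepsilon a^Tz\quad\text{s.t.}\quad-\varkappa_0+z^T\tau-\tfrac12\tau^TH\tau\le0,\ \ \tau\in[0,1]^p. \tag{14}$$

Take $p=4$, $a=(\frac43,\frac53,\frac54,\frac74)$, and let $H$ have two diagonal blocks $\begin{pmatrix}1&2\\2&1\end{pmatrix}$.

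Then $\dot z(+0)=(1,1,1,1)$, and $M_1=\{e_1,e_2\}+\{e_3,e_4\}$ is the vertex set of a square. All critical cones are subspaces, so $\bar p_1=4$. System (12) prescribes the barycenter $(\frac13,\frac23,\frac14,\frac34)$, which lies on no side or diagonal of the square.

The possible numbers of branches are therefore exactly 3 and 4. Properties 1–3 give 3, whereas problem (14) itself has 4. This discrepancy persists under small changes of $a$.

**Example 3.** In (14), take $p=2$, $a=0$ and $\tau^TH\tau=(\tau_1+\tau_2)^2$. Then $M_1=\{0\}$, and Properties 1–3 give one branch. However, $M(\mathbb R^2_+,(1,1))$ is a segment, so $\bar p_1=\mu(\mathbb R_+^2)=\infty$. Every positive number of branches occurs in some equivalent problem, and all these branches have velocity zero.

**Example 4.** Let $K=\mathbb R^p_+$, and let $H$ be the identity plus twice the adjacency matrix of a graph, as in the usual quadratic formulations of the independent set problem (see [5]). The support of any minimizer of $\Psi_b$ is an independent set, so all $M(K,b)$ are finite.

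For $b=(1,\dots,1)$, the minimizers are the indicator vectors of the maximum independent sets. A union of disjoint triangles therefore gives $3^{p/3}\le\mu(K)<\infty$.

## 7. Conclusions

For smooth convex parametric SIP problems satisfying Assumptions 1 and 2, we have obtained the following results.

- If the auxiliary problem has a unique minimizer and more than one feasible point, condition (S) is necessary and sufficient for the solutions of all equivalent problems to be right differentiable. The derivative is then that minimizer.
- If (S) fails, every feasible point of the auxiliary problem occurs as the derivative.
- Under Assumption 3, the possible numbers of branches are exactly those between the cardinalities of an admissible family and the recursively defined bounds $\bar p_i$.
- Under the same assumption, Corollary 5.2 characterizes when these numbers are determined. The initial velocities and multipliers are then determined too.

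We have not characterized differentiability when (S) fails and $X$ has at most one point, nor counted the branches when (11) fails. We have also not found the exponential growth rate, in the number of inequalities, of the largest finite splitting number. Proposition 4.4 and Example 4 place it between $3^{1/3}$ and $2$.

## Appendix A. Proof of Lemma 2.1

Choose finitely many generators of $C$. Each either belongs to $K$ or has a positive product with $\gamma$. Accordingly, write $t\in C$ as $t=t'+t''$, where $t'\in K$ and $t''$ is a nonnegative combination of generators of the second kind. Then $|t''|\le L\gamma^Tt$ with a constant $L$. In particular, $|t'|+|t''|=O(|t|)$.

a) If $\gamma'$ is close to $\gamma$, it has positive products with all generators of the second kind. Since $\gamma'^Tt'\ge0$ and $\gamma'^Tt=0$, we get $t''=0$.

b) Replacing $t$ by $t'$ changes $\varepsilon b^Tt-\frac12t^THt$ by at most $O(\varepsilon+|t|)\,|t''|$. This does not exceed $\gamma^Tt$ when $\varepsilon+|t|$ is small. Finally, $\varepsilon b^Tt'-\frac12t'^THt'\le\varepsilon^2\psi$, by homogeneity for $\varepsilon>0$ and because $t'^THt'\ge0$ for $\varepsilon=0$. ∎
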